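# Random General-Sum Discounted Stochastic Games: Algorithms Converging to Stationary Nash Equilibrium in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stationary Nash equilibria of general-sum discounted stochastic games are PPAD-hard to approximate, but algorithms for them are commonly tested on random games. This paper proves that games with random rewards can be solved to accuracy $\varepsilon$ in time polynomial in their size and in $\log(1/\varepsilon)$, with probability tending to one. The result holds for any fixed number of players in three settings: many actions and arbitrary transitions, a large constant number of actions and sparse random transitions, and any fixed number of actions and well-spread random transitions. In the first setting a Q-learning rule converges to an exact equilibrium without knowing the transitions.

**Keywords:** stochastic games, computation of equilibria, average-case complexity, multiagent reinforcement learning

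## 1. INTRODUCTION

Value iteration and Q-learning solve Markov decision processes and zero-sum stochastic games because their update is a contraction. In a general-sum game the update must choose an equilibrium of a matrix game in every state. There may be several, and their payoffs can jump when the matrix changes slightly. Can such a procedure nevertheless reach a stationary Nash equilibrium of a typical game?

The convergence proofs for Nash-Q and Friend-or-Foe learning need coordination or adversarial equilibria [12, 14], and value iteration can cycle [19]. Homotopy methods solve generic games [10], but have no polynomial time bound. Akchurina [2] proposed restarting the replicator dynamics from its time average. Her convergence result rests on hypotheses that she checked experimentally, and the method reached 1% accuracy on about 90% of small random games. The general problem has since been proved PPAD-hard [6, 9, 13]. For random one-shot games with two players, Bárány, Vempala and Vetta [4] gave an algorithm that runs in polynomial time with high probability. We know of no corresponding result for stochastic games, where every matrix game depends on the equilibria chosen in the other states.

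We prove such a result for games with $N$ states, $m$ actions per player and independent random rewards, for example uniform on $[0,1]$.

1. **Arbitrary transitions.** Let $N\le\exp((\ln m)^K)$ for any fixed $K$. With high probability the rewards make the game solvable in polynomial time for *every* transition kernel, even one chosen after the rewards are seen.
2. **Sparse random transitions.** Let every joint action have a bounded number of random successors, possibly just one. Then a sufficiently large constant $m$ is enough, however large $N$ is.
3. **Well-spread random transitions.** For every fixed $m\ge2$ the game is solvable in nearly linear time, even as the discount factor tends to one. This covers the uniformly generated games of [2] as $N\to\infty$, and also polylogarithmic branching.

The common idea is to exploit the multiplicity of equilibria. In the first two settings we select equilibria whose payoffs nearly agree across states and on which the update contracts. In the third, states with two pure equilibria serve as controls, and we set them so as to push all other states away from discontinuities.

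Section 2 contains definitions and general lemmas, and Section 3 proves the three theorems. Section 4 discusses their conditions. Section 5 summarizes the algorithms and gives the learning version.

## 2. PRELIMINARIES

*Definition 1.* A discounted stochastic game has $n\ge2$ players, a set $S$ of $N$ states, $m\ge2$ actions per player, rewards $r^k(s,a)\in[0,1]$, transition probabilities $p(s'|s,a)$ and a discount factor $\gamma\in[0,1)$. Here $k$ is a player and $a$ is a joint action. We put $H=1/(1-\gamma)$.

*Definition 2.* A stationary profile $x$ assigns a mixed action to every player in every state. It is an *$\varepsilon$-equilibrium* if, from every initial state, no player can gain more than $\varepsilon$ in expected discounted reward by deviating. For $\varepsilon=0$ it is a *Nash equilibrium*.

A matrix game is a point of $\mathbb R^D$, where $D=nm^n$. The rewards in state $s$ form the matrix game $r_s$. For continuation values $v=(v_s^k)$, define the matrix game $Q_s(v)$ by

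$$Q_s(v)^k(a)=r^k(s,a)+\gamma\sum_{s'}p(s'|s,a)v^k_{s'}.$$

*Definition 3.* Rewards are *$\phi$-random* if they are independent and their densities on $[0,1]$ lie between $1/\phi$ and $\phi$. The case $\phi=1$ gives uniform rewards.

*Definition 4.* Transitions are *$b$-sparse* if every pair $(s,a)$ receives $b$ independent uniformly random successors, and $p(\cdot|s,a)$ is any distribution on them.

*Definition 5.* Transitions are *$\beta$-spread* if every row $p(\cdot|s,a)$ is an independent uniformly random permutation of a prescribed probability vector $\pi=\pi_{s,a}$ with

$$\max_j\pi_j\le\beta,\qquad \sum_j(\pi_j-1/N)^2\ge\beta/\ln^2N.$$

Equal weights on a random set of $b\le N/2$ successors give $\beta=1/b$. Normalized independent uniform weights give $\beta=3/N$, and uniform points of the simplex give $\beta=3\ln N/N$. In the last two cases we condition on the unordered entries, which satisfy both bounds in all rows with probability $1-o(1)$.

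Random transitions are always independent of the rewards. We write $|\cdot|$ for the largest absolute entry, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. The letter $C$ denotes constants that depend only on the parameters declared fixed. Running time counts arithmetic operations, comparisons and random draws on real numbers. Roots and logarithms are needed only to set a few parameters.

### 2.1 Useful Lemmas

The first lemma is the usual verification principle [8; 2, Theorem 1].

**LEMMA 1.** *Let $\nu\in\mathbb R^n$. Suppose that in every game $Q_s(v)$ each player $k$ gets at least $v_s^k+\nu^k-\epsilon$ from $x_s$, and at most $v_s^k+\nu^k+\epsilon$ from any unilateral deviation. Then $x$ is a $2H\epsilon$-equilibrium.*

PROOF. Adding $H\nu$ to every $v_s$ reduces to the case $\nu=0$. Iterating the first inequality shows that the discounted value of $x$ is at least $v^k-H\epsilon$. Iterating the second bounds the value of every deviation by $v^k+H\epsilon$. □

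The next lemma is a standard use of Talagrand's inequality; compare [3].

**LEMMA 2.** *Consider finitely many events in a product space, each determined by a specified set of at most $d$ coordinates. Let $\mu$ be the expected number of events that occur. Let $\Delta$ be the expected number of occurring pairs whose coordinate sets meet. Then, except with probability $\exp(2-(\mu-\Delta)/(4d))$, two events with disjoint coordinate sets occur.*

PROOF. Let $R$ be the largest number of occurring events with pairwise disjoint sets. Deleting one event from every intersecting pair gives $\mathbb ER\ge\mu-\Delta$. Let $B=\{R\le1\}$. Talagrand's inequality [16] states that $\Pr(B)\Pr(d_T(\omega,B)\ge t)\le e^{-t^2/4}$, where

$$d_T(\omega,B)=\sup_{\|\alpha\|=1}\ \inf_{\omega'\in B}\ \sum_{i:\,\omega_i\ne\omega'_i}|\alpha_i|.$$

If $R(\omega)\ge z\ge2$, every point of $B$ differs from $\omega$ in at least $z-1$ out of a fixed collection of at most $dz$ coordinates. Hence $d_T(\omega,B)^2\ge(z-1)^2/(dz)\ge(z-2)/d$. It follows that

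$$\Pr(R\ge z)\le\min\{1,\ e^{-(z-2)/(4d)}/\Pr(B)\}.$$

Summing over $z$ gives $\mathbb ER\le2+4d(1-\ln\Pr(B))$, which implies the claim. □

**LEMMA 3.** *Let $p$ be a uniformly random permutation of a probability vector $\pi$, and let $y\in\mathbb R^N$ have average $\bar y$. Then*

$$\Pr(|p\cdot y-\bar y|\ge t)\le2\exp\left(-\frac{t^2}{8|y|^2\|\pi\|^2}\right).$$

PROOF. Reveal the positions of the entries $\pi_1\ge\pi_2\ge\cdots$ in this order. Two possible positions of $\pi_j$ are coupled by a transposition with a later entry, which changes $p\cdot y$ by at most $2|y|\pi_j$. Apply Azuma's inequality. □

For a matrix game $g$, let $\psi(g)$ consist of its lexicographically smallest Nash equilibrium and the payoff vector of that equilibrium. Let $\Lambda_\delta(g)\in[0,\infty]$ be the Lipschitz constant of $\psi$ on $g+[-\delta,\delta]^D$, in the norm $|\cdot|$.

**LEMMA 4.** *There is $C_0=C_0(n,m)$ such that, for every axis-parallel cube $W\subseteq[-1,2]^D$ of side $T$ and all $0<L\le1/\delta$,*

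$$\operatorname{vol}\{g\in W:\Lambda_\delta(g)>L\}\le C_0T^{D-1}/L.$$

PROOF. The map $\psi$ is semialgebraic by the Tarski–Seidenberg theorem. We use three standard facts [7].

- A semialgebraic map is $C^1$ outside a closed semialgebraic null set.
- Its coordinates have a uniformly bounded number of monotone pieces on lines.
- The sets in a semialgebraic family meet lines in a uniformly bounded number of intervals.

Let $B$ consist of the exceptional null set and the points where some partial derivative of $\psi$ exceeds $L/D$ in absolute value. On $W$ we have $|\psi|\le2$, so each coordinate has variation at most $C$ on each axis-parallel segment. Markov's inequality and Fubini's theorem give $\operatorname{vol}(B\cap W)\le CT^{D-1}/L$.

If $\Lambda_\delta(g)>L$, then $g\in B+[-\delta,\delta]^D$. Form this set by thickening $B$ in one coordinate at a time. All intermediate sets belong to semialgebraic families with parameters $L$ and $\delta$. Each step therefore adds length at most $C\delta$ on every line in its direction, and volume at most $C\delta T^{D-1}$ inside $W$. Finally, $\delta\le1/L$. □

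## 3. EQUILIBRIUM THEOREMS

### 3.1 Arbitrary Transitions

Fix $n,\gamma,\phi$ and an integer $q\ge3$, and let $m$ be large. In Sections 3.1 and 3.2 the players minimize the costs $c^k=1-r^k$. This does not change the equilibria, and we read $Q_s(v)$ and Lemma 1 accordingly. Put

$$\rho=\frac1{32qH},\qquad\theta=\frac{\rho}{8qH}.$$

Let $\Pi$ be the largest power of 2 not exceeding $m^{1/(4q^3)}$. A *scale* is a vector $Y=(1,Y_2,\dots,Y_q)$ of powers of 2, with product $\Pi$ and with $Y_j\ge1/\theta$ for $j\ge2$. There are $\Theta((\ln m)^{q-2})$ scales. Define $h,h'>0$ by

$$(4\phi Hh)^q\,\Pi=\frac1{2m},\qquad(16\phi q^2Hh')^{q^2}\,\Pi^{2q}=\frac1{2m}.\tag{1}$$

A *support* is a set of joint actions $\sigma=I\times J\times\{a^3\}\times\dots\times\{a^n\}$, where $I$ and $J$ have $q$ elements each. Its element $a_{ij}$ uses the $i$th smallest action of $I$ and the $j$th smallest action of $J$.

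*Definition 6.* In a given state, a support *fits* if there are scales $X,Y$ such that, for all $i,j$ and all $k\ge3$,

$$0\le\frac{c^1(a_{ij})}{hY_j}-1_{i=j}\le\theta,\qquad0\le\frac{c^2(a_{ij})}{hX_i}-1_{i=j}\le\theta,\qquad c^k(a_{ij})\le h'X_iY_j.$$

It is *good* if, in addition, every unused action of every player $k$ is expensive in the following sense. For some $i,j$, substituting that action into $a_{ij}$ gives player $k$ a cost of at least

$$4HhY_j\quad(k=1),\qquad4HhX_i\quad(k=2),\qquad16q^2Hh'X_iY_j\quad(k\ge3).\tag{2}$$

The polylogarithmic abundance of small equilibria was discovered in [4], through facets of random polytopes. We need equilibria of the special form above, and a failure probability smaller than every power of $m$.

**LEMMA 5.** *A state with $\phi$-random rewards has two disjoint good supports, except with probability $\exp(-(\ln m)^{2q-4}/C)$.*

PROOF. For large $m$, all intervals in the definition of fitting lie in $[0,1]$. By (1), a support fits with given scales with probability

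$$\Theta\left((h^q\Pi)^{2q}\,(h'^{\,q^2}\Pi^{2q})^{n-2}\right)=\Theta(m^{-(2q+n-2)}).$$

Different scales give disjoint events, because the diagonal costs determine them. Condition (2) involves only costs outside the support. By (1), each unused action violates it with probability at most $1/(2m)$. So a fitting support is good with conditional probability at least $2^{-n}$.

There are $\Theta(m^{2q+n-2})$ supports. The expected number of good ones is therefore $\mu=\Theta((\ln m)^{2q-4})$, and the expected number of fitting ones has the same order.

As independent coordinates take the vectors $c^k(\cdot,a^{-k})$, one for each player $k$ and each choice $a^{-k}$ of the other players. Goodness of a support depends on at most $nq^2$ of them. Suppose distinct supports $\sigma,\sigma'$ share a coordinate. Let $\alpha$ and $\alpha'$ be the sizes of $I\cap I'$ and $J\cap J'$, so that $\alpha+\alpha'\ge1$.

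If $\sigma\cap\sigma'=\emptyset$, the two supports fit independently. Pairs with $\alpha+\alpha'\ge1$ form an $O(1/m)$ fraction of all pairs, so this case contributes $O(\mu^2/m)$ to $\Delta$.

Otherwise the actions of players $3,\dots,n$ agree, $\alpha,\alpha'\ge1$, and $(\alpha,\alpha')\ne(q,q)$. Given $\sigma$, there are $O(m^{2q-\alpha-\alpha'})$ choices of $\sigma'$. For $\sigma'$ to fit, $2(q^2-\alpha\alpha')$ further costs of players 1 and 2 must each be at most

$$2h\Pi\le2m^{-1/q+1/(4q^3)}.$$

Given that $\sigma$ fits, the expected number of such fitting $\sigma'$ is thus $O(m^\kappa)$, where

$$\kappa=-\frac{\alpha(q-\alpha')+\alpha'(q-\alpha)}q+\frac1{2q}\le-\frac1{2q}.$$

Hence $\Delta=o(\mu)$, and Lemma 2 applies. Supports that share no coordinate are disjoint. □

For a $q\times q$ matrix $B$, put

$$\operatorname{val}(B)=\frac1{\mathbf1^\top B^{-1}\mathbf1},\qquad y(B)=\operatorname{val}(B)\,B^{-1}\mathbf1.$$

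Against $y(B)$, every row of $B$ has cost $\operatorname{val}(B)$.

**LEMMA 6.** *Let $Y$ be a scale, $q\theta\le\tau\le1/16$, and $B=h(\mathrm{Id}+E)\operatorname{diag}(Y)$ with $|E|\le\tau/q$. Then:*

1. *$y(B)$ is a probability vector with $1/2\le Y_jy_j(B)\le2$, and it is $C$-Lipschitz in $E$;*
2. *$|\operatorname{val}(B)-h|\le4\tau h$;*
3. *$\sum_{i,j}|\partial\operatorname{val}/\partial B_{ij}|\le1+8\tau$.*

PROOF. The Neumann series gives $(\mathrm{Id}+E)^{-1}=\mathrm{Id}+E'$, where every row of $E'$ has absolute sum at most $2\tau$. Put $\omega_j=1/Y_j$ and $\Omega=\sum_j\omega_j\in[1,1+\tau]$. The entries of $z=(\mathrm{Id}+E')\mathbf1$ lie in $[1-2\tau,1+2\tau]$, and

$$\operatorname{val}(B)=\frac h{\omega\cdot z},\qquad y_j(B)=\frac{\omega_jz_j}{\omega\cdot z}.$$

This gives the first two claims. Differentiation gives $\partial\operatorname{val}/\partial B_{ij}=\lambda_iy_j$, where $\lambda^\top=\omega^\top(\mathrm{Id}+E')/(\omega\cdot z)$. Finally,

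$$\sum_i|\lambda_i|\le\frac{\Omega(1+2\tau)}{\Omega(1-2\tau)}\le1+8\tau.\qquad\square$$

For a state $s$ with a chosen good support, let $B_s^1=(c^1(s,a_{ij}))$ and $B_s^2=(c^2(s,a_{ij}))^\top$. For $k=1,2$ and $|G|\le\rho h$, define

$$f_s^k(G)=\operatorname{val}(B_s^k+\gamma G)-h.$$

Lemma 6 with $\tau=q\theta$ gives $|f_s^k(0)|\le\rho h/(2H)$. Adding $\gamma G$ changes each entry of $E$ by at most $\rho$. So the lemma applies on the whole domain with $\tau=2q\rho=1/(16H)$. Since $\gamma(1+1/(2H))\le1-1/(2H)$, we obtain

$$|f_s^k(G)-f_s^k(G')|\le\Big(1-\frac1{2H}\Big)|G-G'|,\qquad|f_s^k(G)|\le\rho h.\tag{3}$$

Let $G_s^1(u)$ have entries $\sum_{s'}p(s'|s,a_{ij})u_{s'}$, and let $G_s^2(u)$ be its transpose.

**LEMMA 7.** *Suppose every state of $S'\subseteq S$ has a chosen good support, all of whose successors lie in $S'$. Then the iteration*

$$u_s^k\leftarrow f_s^k(G_s^k(u^k)),\qquad s\in S',\ k=1,2,\tag{4}$$

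*started at zero, converges geometrically. Its limit determines mixed actions $x_s$ and costs $v_s$ on $S'$ such that $x_s$ is a Nash equilibrium of $Q_s(v)$ with cost $v_s$. This holds for every nonnegative extension of $v$ outside $S'$.*

PROOF. By (3), the update is a contraction of the box $|u^k|\le\rho h$ into itself. At its fixed point let the players use the chosen supports, with

$$x_s^1=y(B_s^2+\gamma G_s^2(u^2)),\qquad x_s^2=y(B_s^1+\gamma G_s^1(u^1)).\tag{5}$$

For $k=1,2$ put $v^k=Hh+u^k\in[0,2Hh]$. In $Q_s(v)$, every support action of player $k$ costs $h+u_s^k+\gamma Hh=v_s^k$. By (2) and Lemma 6, every other action has immediate expected cost at least $2Hh$. Continuation costs are nonnegative, so no deviation is profitable.

For $k\ge3$ let $v^k$ be the discounted cost of the profile. The probability of $a_{ij}$ lies between $1/(4X_iY_j)$ and $4/(X_iY_j)$. Each expected stage cost is therefore at most $4q^2h'$, and $v^k\le4q^2Hh'$. By (2), any deviation costs at least this much immediately. □

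**THEOREM 1.** *Fix $n,\gamma,\phi$ and $q\ge3$, and let $m$ be large. With probability at least*

$$1-N\exp(-(\ln m)^{2q-4}/C),$$

*$\phi$-random rewards have the following property. For every transition kernel, a profile within distance $\varepsilon$ of a stationary Nash equilibrium can be computed in time $O(Nm^{2q+n-1}+N^2\log(1/\varepsilon))$.*

PROOF. By Lemma 5, every state has a good support with the stated probability. This event does not involve the transitions. There are $O(m^{2q+n-2})$ supports per state, and each is tested in time $O(m)$.

Apply Lemma 7 with $S'=S$, and then Lemma 1 with $\epsilon=0$. One step of (4) takes time $O(N^2)$. By (3) and Lemma 6, the profile (5) is within $C(1-1/(2H))^t$ of its limit after $t$ steps. □

If $N$ is polynomial in $m$, then $q=3$ suffices. For $N\le\exp((\ln m)^K)$, take any $q>2+K/2$.

### 3.2 Sparse Random Transitions

When $m$ is fixed and $N$ grows, some states have no good support. With sparse transitions these states can be confined to small pieces of the game.

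**THEOREM 2.** *For all $n,\gamma,\phi,b$ there is $m_0$ such that the following holds for every fixed $m\ge m_0$. If rewards are $\phi$-random and transitions are $b$-sparse, then with probability $1-o(1)$ as $N\to\infty$, a stationary $\varepsilon$-equilibrium can be computed, for every $\varepsilon>0$, in time polynomial in $N$ and $\log(1/\varepsilon)$.*

PROOF. The successors form a directed multigraph of out-degree $d=bm^n$. Put $\zeta=1/(4e^5d^3)$. The probability that some nonempty set of $L\le\zeta N$ states spans at least $3L/2$ edges is at most

$$\sum_{1\le L\le\zeta N}\Big(\frac{eN}L\Big)^L\Big(\frac{edL}N\Big)^{3L/2}=\sum_{1\le L\le\zeta N}\Big(\frac{e^5d^3L}N\Big)^{L/2}=o(1).$$

The last step holds because each term is at most $2^{-L}$ and tends to zero. Fix a graph with no such set.

Take $q=3$, and call a state *deficient* if it lacks two disjoint good supports. States are deficient independently, each with probability at most $\xi=\exp(-(\ln m)^2/C)$. Choose $m_0$ so that $\xi\le\zeta/16$ and $2ed\,\xi^{1/4}\le e^{-2}$ for all $m\ge m_0$. With probability $1-o(1)$, at most $\zeta N/8$ states are deficient.

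Mark the deficient states, and fix two disjoint good supports in every other state. Then mark further states one at a time, whenever both of their supports have a marked successor. Every state marked in this way has two distinct edges to earlier marked states.

Suppose a nonempty set $U$ of at most $\zeta N$ marked states contains these two edges for each of its non-deficient members. By the edge bound, more than a quarter of $U$ is deficient. Applied to the set of all states marked so far, this shows that the marking stops before reaching size $\lfloor\zeta N\rfloor$.

The same observation applies to the set reachable from a given marked state through marked states. Such a set is spanned by an outward tree, and at most $(ed)^L$ trees of size $L$ have a given root. The probability that some such set has size at least $\ln N$ is therefore at most

$$N\sum_{L\ge\ln N}(ed)^L\,2^L\,\xi^{L/4}=O(1/N).$$

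So all strongly connected components of the marked subgraph have fewer than $\ln N$ states.

Every unmarked state has a good support with only unmarked successors. Solve these states to accuracy $\epsilon$ by Lemma 7. Their solution remains valid whatever nonnegative costs the marked states receive.

Now treat the marked components in reverse topological order, using the values already computed as terminal costs. Round the data of each component to accuracy $\epsilon$, keeping it a stochastic game with nonnegative costs. It has a stationary equilibrium [8]. The equilibrium conditions are $O(\ln N)$ polynomial equations and inequalities of bounded degree in $O(\ln N)$ bounded variables. Introducing squared slack variables and summing squares turns them into a single equation of bounded degree.

By [15], a bounded real solution of such an equation in $V$ variables can be approximated within $\epsilon$ in time $2^{O(V)}$, times a polynomial in the coefficient length and $\log(1/\epsilon)$. Here that time is polynomial in $N$ and $\log(1/\epsilon)$. Project the resulting mixed actions onto their simplices and the costs onto $[0,H]$.

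The conditions of Lemma 1 now hold in every state with error $O(\epsilon)$. Take $\epsilon=\varepsilon/C$. □

### 3.3 Well-Spread Random Transitions

When transitions are spread out, continuation values change each matrix game only slightly. This does not by itself give a contraction, because many states may lie close to a discontinuity of $\psi$. We will move all such states at once.

**THEOREM 3.** *Fix $n,m\ge2$, $\phi$ and $\gamma_0>0$, and let $N$ be large. Let $\gamma\in[\gamma_0,1)$, let rewards be $\phi$-random, and let transitions be $\beta$-spread with $\beta\le(\ln N)^{-30}$. With probability at least $1-1/N$, a randomized algorithm computes a profile within distance $\varepsilon$ of a stationary Nash equilibrium in time $O(M\log^2(N/\varepsilon))$, where $M$ is the number of positive transition probabilities.*

PROOF. Put

$$\ell=\ln N,\qquad\eta=\sqrt{\beta\ell},\qquad\delta=\eta\ell^2,\qquad T=2C_0\delta\ell.$$

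Note that $\beta\ge1/N$ and $\delta\le\ell^{-12}$. The estimates below fail with total probability $O(N^{-2})$.

*Step 1: three kinds of states.* Let $a^+=(1,\dots,1)$ and $a^-=(2,\dots,2)$. A state is *free* if all rewards at these two joint actions are at least $1/2$ and all its other rewards are at most $1/4$. Both joint actions are then equilibria of every matrix game within distance $\delta$ of $r_s$. Put

$$d_s=\tfrac12\big(r_s(a^+)-r_s(a^-)\big)\in\mathbb R^n$$

for free states, and $d_s=0$ for the others. Let $\Sigma=N^{-1}\sum_sd_sd_s^\top$.

A state that is not free is *regular* if $\Lambda_\delta(r_s)\le1/\delta$, and *critical* otherwise. Put $L_s=1$ for free states, $L_s=\Lambda_\delta(r_s)$ for regular states, and $L_s=0$ for critical states.

By Lemma 4, a state is critical with probability at most $C\delta$, and

$$\mathbb EL_s\le2+\int_1^{1/\delta}\frac CL\,dL\le C\ell.$$

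For uniform rewards, $\mathbb E\,d_sd_s^\top$ is a positive multiple of the identity. For $\phi$-random rewards it is therefore at least $\mathrm{Id}/C$. Since $\sqrt{\ell/N}\le\eta$ and $L_s\le1/\delta$, Hoeffding's inequality gives

$$\#\{\text{critical states}\}\le C\delta N,\qquad\sum_sL_s\le C\ell N,\qquad\|\Sigma^{-1}\|_{\rm op}\le C.\tag{6}$$

For each critical state choose a *target* $t_s\in[0,T]^D$ with

$$\Lambda_\delta(r_s+t_s)\le1/(\delta\ell).\tag{7}$$

By Lemma 4 at least half of this cube qualifies, so $O(\ell)$ random trials per state suffice. Put $t_s=0$ for the other states. From now on the rewards and targets are fixed. They are independent of the transitions.

*Step 2: the transition rows.* For a row $i=(s,a)$ let $z_i=p(\cdot|s,a)-\mathbf1/N$, and let $Z$ be the matrix with these rows. We have $|z_i|\le\beta$ and $\beta/\ell^2\le\|z_i\|^2\le\beta$. By Lemma 3, any vector $y$ independent of row $i$ satisfies

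$$|z_i\cdot y|\le C\eta|y|\tag{8}$$

except with probability $N^{-4}$. We use this $O(N)$ times. Together with (6) it gives, for every row,

$$\sum_{j\text{ critical}}|z_{ij}|\le C\delta,\qquad\sum_j|z_{ij}|L_j\le C\ell.\tag{9}$$

The numbers $z_{ij}^2/\|z_i\|^2$ form a randomly permuted probability vector with entries at most $\beta\ell^2$. Lemma 3 therefore also gives

$$\Big|\sum_j\frac{z_{ij}^2}{\|z_i\|^2}\,d_jd_j^\top-\Sigma\Big|\le C\eta\ell.\tag{10}$$

Next we use the matrix Chernoff bound [17]. If independent positive semidefinite $N\times N$ matrices have operator norm at most $R$, and their expected sum has operator norm at most $\mu$, then their sum has operator norm above $t\ge\mu$ with probability at most $N(e\mu/t)^{t/R}$.

Here $\mathbb E\,z_iz_i^\top\preceq\beta\,\mathrm{Id}/(N-1)$. Taking $R=\beta$, $\mu=2m^n\beta$ and $t=\beta\ell$ gives

$$\|Z\|_{\rm op}\le\eta.\tag{11}$$

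*Step 3: setting the free states.* Call a row $i=(s,a)$ critical if $s$ is critical, and write $t_i=t_s(a)\in\mathbb R^n$. Define

$$w_j^i=\frac{z_{ij}\,d_j^\top\Sigma^{-1}t_i}{\gamma\|z_i\|^2},\qquad w_j=\sum_{i\text{ critical}}w_j^i.\tag{12}$$

This is a form of the Hebbian rule for associative memories [11].

For fixed $j$, the terms $w_j^i$ are independent, have mean zero and are bounded by $CT\ell^2\le C\ell^{-9}$. Since $\mathbb Ez_{ij}^2=\|z_i\|^2/N$, their total variance is at most

$$C\delta T^2\ell^2/\beta\le C\delta\ell^9\le C\ell^{-3}.$$

Bernstein's inequality gives $|w_j|\le1$ for all $j$.

Draw independent signs $\chi_j$ with means $w_j$, truncating the means to $[-1,1]$ if necessary. A free state $j$ selects $a^+$ if $\chi_j=1$ and $a^-$ otherwise. All other states select by $\psi$.

For $e\in[-\delta,\delta]^D$, let $x_s(e)$ and $f_s(e)$ be the selected equilibrium and payoff of the matrix game $r_s+t_s+e$. Extend both maps to $\mathbb R^D$ by clipping $e$ to this cube. The planned values are

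$$v_s^0=f_s(0)=b_s+\chi_sd_s,$$

where $|b_s|\le2$ and $b_s$ depends only on the rewards and targets.

For a critical row $i$, decompose $\sum_jz_{ij}v_j^0$ as

$$\sum_jz_{ij}b_j+\sum_jz_{ij}(\chi_j-w_j)d_j+\sum_jz_{ij}(w_j-w_j^i)d_j+\sum_jz_{ij}w_j^id_j.$$

The first sum is $O(\eta)$ by (8), and the second is $O(\eta)$ by Hoeffding's inequality. The vector $w-w^i$ is independent of row $i$ and is bounded by 2 when $|w|\le1$, so the third sum is $O(\eta)$ by (8). By (10), the fourth equals $t_i/\gamma+O(\eta\ell T)$, and $\ell T\le1$. Hence

$$\Big|\gamma\sum_jz_{ij}v_j^0-t_i\Big|\le C\eta\qquad\text{for every critical row }i.\tag{13}$$

*Step 4: contraction.* Let $Z_sv\in\mathbb R^D$ have entries $z_{(s,a)}\cdot v^k$, and define

$$F(v)_s=f_s(\gamma Z_sv-t_s).\tag{14}$$

Every $f_s$ is $(1/\delta)$-Lipschitz. By (11), $F$ has Euclidean Lipschitz constant at most $\sqrt n\,\eta/\delta\le1/2$. Let $v$ be its fixed point, and put $e_s=\gamma Z_sv-t_s$. Clipping ensures that $|v_s-v_s^0|\le1$ in every state. By (7), $|v_s-v_s^0|\le1/\ell$ in critical states.

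*Step 5: no clipping occurs at the fixed point.* First let $s$ be non-critical. We use a leave-one-out argument, as in [1]. Let $F^{(s)}$ be $F$ with its component $s$ replaced by the constant $v_s^0$. Let $v^{(s)}$ be the limit of its iterates from $v^0$, or zero if there is no limit.

The rows of $s$ occur neither in (12) nor in $F^{(s)}$. So $v^{(s)}$ is independent of them, and (8) gives $|Z_sv^{(s)}|\le C\eta$. Under (11), $F^{(s)}$ is also a $1/2$-contraction, whence

$$\|v-v^{(s)}\|\le2\|F(v)-F^{(s)}(v)\|\le2\sqrt n.$$

It follows that $|e_s|\le C\eta+2\sqrt{n\beta}\le C\eta<\delta$. In particular, $|v_s-v_s^0|\le CL_s\eta$.

Now let $i$ be a critical row. Combining these bounds with (9) and (13),

$$\Big|\gamma\sum_jz_{ij}v_j-t_i\Big|\le C\eta+C\eta\sum_j|z_{ij}|L_j+\frac1\ell\sum_{j\text{ critical}}|z_{ij}|\le\frac{C\delta}\ell<\delta.$$

Thus $|e_s|<\delta$ in every state.

*Step 6: conclusion.* The profile $x_s(e_s)$ is a Nash equilibrium of $r_s+t_s+e_s=r_s+\gamma Z_sv$, with payoff $v_s$. The game $Q_s(v)$ differs from this one by the constant $\gamma\bar v$, where $\bar v=N^{-1}\sum_sv_s$. Lemma 1, with $\nu=\gamma\bar v$ and $\epsilon=0$, shows that these profiles form a stationary Nash equilibrium.

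After $t$ iterations of $F$ from $v^0$, the Euclidean error in the values is at most $2^{-t}\sqrt{nN}$. The error in each entry of the profile is no larger, because $\sqrt\beta/\delta\le1$. Computing (12), or multiplying by $Z$, takes time $O(M)$.

By quantifier elimination, the test $\Lambda_\delta(g)\le L$ takes $O(1)$ operations, as does comparing a coordinate of $\psi(g)$ with a number. Bisection therefore evaluates $\psi$ to accuracy $\varepsilon/(CN)$ in time $O(\log(N/\varepsilon))$. These evaluation errors accumulate by a factor of at most 2, since $F$ is a $1/2$-contraction. This proves the time bound. □

## 4. DISCUSSION OF THE CONDITIONS

Theorem 1 allows an adversary to choose the transitions, while Theorems 2 and 3 do not. For a fixed number of actions, some such restriction is necessary.

**THEOREM 4.** *Let $n=2$ and $\gamma=1/2$, fix $m\ge2$, and let rewards be uniform. There is $\varepsilon_1>0$ with the following property. Suppose a polynomial-time Turing machine, with access to the bits of the rewards, finds a stationary $\varepsilon_1$-equilibrium for all rational transition kernels, for at least half of the reward arrays of each large size. Then every problem in PPAD has a randomized polynomial-time algorithm.*

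PROOF. By [6, Theorem 3.1], for some constant $\varepsilon_0>0$ it is PPAD-hard to find a stationary $\varepsilon_0$-equilibrium of a two-player game with $\gamma=1/2$. The games in that proof have two actions and bounded rewards. After rescaling and duplicating actions, we may assume that they have $m$ actions and rewards in $[0,1]$.

Let $\varepsilon_1\le\varepsilon_0/5$ be the reciprocal of an integer, and divide $[0,1]^D$ into cubes of side $\varepsilon_1$. Given a hard game with $N_0$ states, draw random rewards for $CN_0$ states. With probability at least $0.9$, every cube contains at least $N_0$ of the resulting matrix games.

Assign to each state of the hard game a different random state from the same cube. Copy the transitions, and make all unused states absorbing. Discounted values change by at most $2\varepsilon_1$, so an $\varepsilon_1$-equilibrium restricts to a $5\varepsilon_1$-equilibrium of the hard game. The reduction succeeds with probability at least $0.4$, and its output can be checked. □

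Coarse approximation is easy in two of our settings. In that of Theorem 1, always playing $a_{11}$ has error $O(m^{-1/q^2})$. In that of Theorem 3, playing an equilibrium of each $r_s$ has error $O(H\sqrt{\beta\ln N})$, by (8) and Lemma 1. These errors are fixed once the game is drawn. The theorems reduce the error to zero, at a cost polynomial in the number of correct digits.

Definition 3 should not be confused with a small random perturbation of arbitrary rewards. Under such perturbations even one-shot games remain PPAD-hard [5].

The results are asymptotic and the constants are large. They give no numerical guarantee for the small games tested in [2], and we report no experiments. Several regimes remain open: few actions with bounded branching, branching between constant and polylogarithmic, and numbers of actions that grow too slowly for Theorem 1. Random turn-based games are also outside the method, since their matrix games almost surely have a unique equilibrium payoff.

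## 5. EQUILIBRIUM SELECTION ALGORITHMS

Both algorithms make their selection once and then iterate a contraction.

**Algorithm 1** (Theorems 1 and 2)

1. Enumerate supports and find the good ones in each state.
2. For sparse transitions, run the marking procedure and let $S'$ be the set of unmarked states. Otherwise let $S'=S$.
3. In each state of $S'$ choose a good support whose successors lie in $S'$.
4. Iterate (4) and form the profile (5).
5. Solve any marked components in reverse topological order.

**Algorithm 2** (Theorem 3)

1. Classify the states as free, regular or critical.
2. Draw targets satisfying (7).
3. Compute (12) and draw the signs of the free states.
4. Iterate (14) from $v^0$, and output $x_s(\gamma Z_sv-t_s)$.

In the setting of Theorem 1, the selection does not use the transitions. It therefore gives a model-free learning rule. As in the analysis of [2], assume that the rewards are known.

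Maintain $q\times q$ tables $G_s^1$ and $G_s^2$, initially zero. After the $t$th observation of the pair $(s,a_{ij})$, with next state $s'$, set

$$G_s^1(i,j)\leftarrow\Big(1-\frac1t\Big)G_s^1(i,j)+\frac1t\,f_{s'}^1(G_{s'}^1).$$

Update $G_s^2(j,i)$ in the same way, using $f_{s'}^2(G_{s'}^2)$. The current profile is (5), with these tables in place of $G_s^k(u^k)$.

**THEOREM 5.** *Suppose every state has a good support, as happens with the probability stated in Theorem 1. Suppose each of the $q^2N$ pairs $(s,a_{ij})$ is sampled infinitely often. Then, for every transition kernel, the learned profile converges almost surely to a stationary Nash equilibrium.*

PROOF. By (3), all table entries remain in $[-\rho h,\rho h]$. The expected update target is $\sum_{s'}p(s'|s,a_{ij})f_{s'}^k(G_{s'}^k)$. By (3) again, this map is a contraction in the maximum norm, and clipping extends it to all tables. Its fixed point is $G_s^k(u^k)$, where $u^k$ is the limit of (4).

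Asynchronous stochastic approximation of a maximum-norm contraction converges almost surely if the noise is bounded and conditionally centered, and the step sizes in every coordinate have infinite sum and finite sum of squares [18, Theorem 3]. All these conditions hold here. Lemmas 1, 6 and 7 finish the proof. □

## 6. CONCLUSION

In three asymptotic regimes, random general-sum stochastic games can be solved to arbitrary precision in polynomial time, although the worst case is PPAD-hard. In each regime a suitable selection among the equilibria of the matrix games restores contraction, on all states or on all but small components. With many actions, randomness of the rewards is enough. Nine joint actions per state then support an exact equilibrium for every transition kernel on polynomially many states, and a Q-learning rule converges to it.
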